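\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,booktabs}
\def\R{\mathbb{R}}
\def\dom{\mathop{\rm dom}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\x{\boldsymbol{x}}
\def\eps{\varepsilon}
\def\weight{\varpi}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}

\begin{document}

\title*{Least Action Principles with Time-Dependent Potentials:\\ Uniqueness, Stability and Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Least Action Principles with Time-Dependent Potentials}
\institute{}
\maketitle

\abstract{Learning from a stream of data can be formulated as the minimization of a second-order action whose potential depends on the input. Betti and Gori proved that this action has a minimizer. Here we address the other requirements of well-posedness, for inputs that are only measurable in time and for nonconvex potentials of arbitrarily fast growth. When the future is discounted on a time scale $\eps\to0$, we show that for every locally Lipschitz potential with a quadratic lower bound the minimizers converge, along subsequences, to a maximal solution of the heavy ball dynamics. If the gradient is locally Lipschitz and this solution exists on the whole of a finite horizon, the minimizer is unique for small $\eps$ and is a Lipschitz function of the data, uniformly in $\eps$. The input at a time $s>t$ affects it at time $t$ with weight $O(e^{-(s-t)/\eps})$, and for bounded forces and weights of bounded variation it converges at rate $\eps$. Both rates are optimal. For inputs that enter linearly we give a necessary and sufficient condition for uniqueness, which requires no discount.}

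\section{Introduction}
An agent that learns from a signal $u(t)$ has to move its parameters $\q(t)\in\R^n$ while the signal is being observed. The basic continuous model of this process is the heavy ball equation~\cite{polyak}
\begin{equation}
\mu\ddot\q(t)+\eta\dot\q(t)+\nabla U(\q(t),u(t))=0,\label{heavy}
\end{equation}
where $U$ is a loss function. Betti and Gori~\cite{BG} select the trajectory instead by minimizing the \emph{cognitive action}
\begin{equation}
\Gamma(\q)=\int_0^T\weight(t)\Bigl(\frac\mu2|\ddot\q|^2+\frac\nu2|\dot\q|^2+\gamma\,\dot\q\cdot\ddot\q+\frac\kappa2|\q|^2+U(\q,u(t))\Bigr)dt\label{BGaction}
\end{equation}
among the $H^2$ curves with $\q(0)=\q^0$ and $\dot\q(0)=\q^1$. Their main theorem states that a minimizer exists. It assumes that $T<\infty$, $0<C_1\le\weight\le C_2$, $\mu,\kappa>0$ and $\gamma^2<\mu\nu$, that $u$ and $U$ are continuous, and that $U$ is bounded from below with $U(\cdot,0)=0$.

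Existence leaves three questions open. Is the minimizer unique? Is it stable under changes of the data? And since it is computed from the whole signal, how much does $\q(t)$ depend on inputs that have not yet arrived? Two features of learning problems stand in the way. The loss of a network is nonconvex, and its Hessian is typically unbounded from below, so that no choice of the coefficients makes the action convex. Moreover the input need not be differentiable, so that there is no energy estimate. In fact, solutions of Eq.~\eqref{heavy} can blow up even when $U$ is a nonnegative polynomial and $u$ is continuous.

We answer the three questions when the weight contains a discount $e^{-t/\eps}$ with $\eps$ small; the results are summarized in Table~\ref{table}. For inputs that enter linearly we also determine exactly when the undiscounted action~\eqref{BGaction} has a unique minimizer.

Section~\ref{sec:2} reviews what is known about discounted actions. Section~\ref{sec:3} proves a local estimate that replaces the energy estimate, and deduces the causal limit (Theorem~\ref{thm:limit}). Section~\ref{sec:4} contains the well-posedness theorem (Theorem~\ref{thm:main}), the criterion for uniqueness (Theorem~\ref{thm:iff}) and examples showing their optimality. Section~\ref{sec:5} concludes.

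\begin{table}[t]
\begin{tabular}{lll}
\toprule
{\bf Local regularity of the loss}&{\bf Conclusion for small $\eps$}&{\bf Theorem}\\
\midrule
continuous&existence&\ref{thm:limit}\\
Lipschitz&causal limit, up to the blow-up time&\ref{thm:limit}\\
semiconvex&uniqueness (semiconvexity is necessary)&\ref{thm:main}, \ref{thm:iff}\\
Lipschitz gradient&stability, exponential causality, rate $\eps$&\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Summary of the results. The last two rows concern finite horizons without blow-up.}
\label{table}
\end{table}

\section{Weighted Actions in Mechanics}
\label{sec:2}
The use of a discounted second-order action goes back to a conjecture of De~Giorgi~\cite{degiorgi} on wave equations, essentially proved by Serra and Tilli~\cite{ST1,ST2}. Liero and Stefanelli~\cite{LS} brought it to mechanics through the functionals
\[
\mathsf W_\eps(\q)=\int_0^Te^{-t/\eps}\Bigl(\frac{\eps^2\mu}2|\ddot\q|^2+\frac{\eps\eta}2|\dot\q|^2+V(\q)\Bigr)dt .
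\]
For $V\in C^1(\R^n)$ bounded from below they proved that, as $\eps\to0$, minimizers converge along subsequences to solutions of $\mu\ddot\q+\eta\dot\q+\nabla V(\q)=0$. On finite horizons and for more regular $V$ they also obtained uniqueness for small $\eps$ (\cite[Lemma~4.1]{LS}) and an error estimate. To our knowledge, the order of convergence obtained so far by these methods is $\eps^{1/2}$.

For $\eps>0$ the Euler--Lagrange equation has order four and carries two conditions at $t=T$. Causality is therefore recovered only in the limit, which is called the \emph{causal limit}. The bounds needed to reach it come from an approximate conservation of energy, and so they rely on $V$ being independent of time.

\medskip\noindent
{\bf Time-dependent forces. } Tentarelli and Tilli~\cite{TT} extended the energy method to wave equations with a source $f(t,x)$, which is replaced in the functional by a suitable approximation. Mainini and Percivale~\cite{MP1} proved the causal limit on the half-line for $\mu\ddot\q=f(t)$ with $f\in L^\infty$, allowing weakly$^*$ convergent forces, and indicated that their method should extend to nonlinear forces under suitable assumptions. In~\cite{MP2} they treated wave equations whose source may depend on the unknown, under growth conditions on the source. In the learning literature, the limit $\eps\to0$ is taken at the level of the Euler--Lagrange equation in~\cite{BG2}, while in~\cite{BGM} the terminal conditions are met approximately by modulating the input.

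We know of no earlier result that covers a general time-dependent potential without growth conditions. Our approach uses no energy. It rests on Bellman's principle that a minimizer stays optimal when it is restarted at a later time, which was applied to first-order discounted functionals in~\cite{RSSS}. From~\cite{ST1,ST2} we borrow a weighted Poincar\'e inequality, the test functions $e^{t/\eps}\chi$ and the exponential averages used in Section~\ref{sec:4}.

\section{Causal limit for time-dependent potentials}
\label{sec:3}
Let $T\in(0,\infty]$, and put $I=[0,T]$ if $T<\infty$ and $I=[0,\infty)$ otherwise. Let $\weight$ be measurable with $0<C_1\le\weight\le C_2$. Let $\mu>0$, let $\nu,\gamma\in\R$ be arbitrary, and set $\eta:=\nu+\gamma$. For $0<\eps\le1$ consider
\begin{equation}
\begin{gathered}
\Gamma_\eps(\q):=\int_0^Te^{-t/\eps}\weight(t)\bigl(K_\eps(\q)+F(t,\q)\bigr)\,dt,\\
K_\eps(\q):=\frac{\eps^2\mu}2|\ddot\q|^2+\frac{\eps\nu}2|\dot\q|^2+\eps^2\gamma\,\dot\q\cdot\ddot\q .
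\end{gathered}\label{functional}
\end{equation}
Its domain $\dom(\Gamma_\eps)$ consists of the $\q\in H^2_{\rm loc}(I;\R^n)$ with $\q(0)=\q^0$, $\dot\q(0)=\q^1$ and $\int_0^Te^{-t/\eps}|\ddot\q|^2dt<\infty$. The action~\eqref{BGaction} is $\Gamma_1$ for the weight $e^t\weight(t)$ and the potential
\begin{equation}
F(t,x)=\frac\kappa2|x|^2+U(x,u(t)).\label{learningF}
\end{equation}

Let $\cG$ be the set of measurable $g\colon\R\to[0,\infty)$ with $[g]:=\sup_t\int_t^{t+1}g<\infty$, and let $B_R$ be the closed ball of radius $R$ about the origin. We suppose that $F$ is measurable in $t$ and continuous in $x$. Given $\ell\in\cG$ and a family $\ell_R\in\cG$, we consider the following conditions, for all $R>0$ and a.e.\ $t$. \emph{Each condition is understood to include the previous ones.}
\begin{description}
\item[(H0)] $F(t,x)\ge-\ell(t)(1+|x|^2)$ on $\R^n$, and $|F(t,x)|\le\ell_R(t)$ on $B_R$.
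\item[(H1)] $F(t,\cdot)$ is $\ell_R(t)$-Lipschitz on $B_R$.
\item[(H2)] $F(t,\cdot)+\frac12\ell_R(t)|\cdot|^2$ is convex on $B_R$.
\item[(H3)] $F(t,\cdot)$ is of class $C^1$, and $\nabla F(t,\cdot)$ is $\ell_R(t)$-Lipschitz on $B_R$.
\end{description}
Nothing is assumed about the growth of $\ell_R$ with $R$. For the potential~\eqref{learningF}, with $u$ bounded and measurable and $U$ continuous and bounded from below, (H0) always holds. Condition (H1) holds if $U$ is locally Lipschitz, as for networks with ReLU units, and (H3) holds if $\nabla_xU$ is locally Lipschitz as well. We call $n$, $T$, $\weight$, $\mu$, $\nu$, $\gamma$, $\ell$ and $(\ell_R)$ the \emph{structure} of the problem.

For $\tau\in[0,T)$ write $w_\tau(t)=e^{-(t-\tau)/\eps}$ and $\|\phi\|_\tau^2=\int_\tau^Tw_\tau|\phi|^2dt$. Put $c_0=C_1\mu/4$. For $g\in\cG$, let $\eps(g)$ be the largest $\eps\le1$ such that $C_2\eps(2|\nu|+2|\gamma|+24[g])\le c_0$.

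\begin{remark}
If $\phi(\tau)=\dot\phi(\tau)=0$, $\|\ddot\phi\|_\tau<\infty$ and $g\in\cG$, then
\begin{equation}
\begin{gathered}
\|\dot\phi\|_\tau\le2\eps\|\ddot\phi\|_\tau,\qquad
\sup_{t\ge\tau}w_\tau|\phi|^2\le8\eps^3\|\ddot\phi\|_\tau^2,\\
\int_\tau^Tw_\tau g|\phi|^2dt\le24[g]\eps^3\|\ddot\phi\|_\tau^2 .
\end{gathered}\label{poincare}
\end{equation}
Consequently
\begin{equation}
\int_\tau^Tw_\tau\weight\bigl(K_\eps(\phi)-g|\phi|^2\bigr)dt\ge c_0\eps^2\|\ddot\phi\|_\tau^2\qquad\hbox{for }\eps\le\eps(g).\label{coercive}
\end{equation}
\end{remark}

To see this, note that if $\psi(\tau)=0$ the Cauchy--Schwarz inequality gives
\[
w_\tau(t)|\psi(t)|^2\le2\eps\int_\tau^te^{-(t-s)/(2\eps)}w_\tau(s)|\dot\psi(s)|^2ds .
\]
Integrating in $t$ with $\psi=\dot\phi$ yields the first bound in~\eqref{poincare}. The other two follow with $\psi=\phi$, because $\int_s^\infty e^{-(t-s)/(2\eps)}g(t)\,dt\le[g]/(1-e^{-1/2})\le3[g]$. Inequality~\eqref{coercive} is then obtained term by term.

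The next lemma is the key estimate. As long as the state of a minimizer is bounded, so is its acceleration in an integral sense, whatever the minimizer does afterwards. For $g\in\cG$ we set
\[
g_\eps(t):=\frac1{4\eps}\int_\R e^{-|t-s|/(2\eps)}g(s)\,ds .
\]
Then $[g_\eps]\le[g]$, $g_\eps\to g$ in $L^1_{\rm loc}$ as $\eps\to0$, and $g_\eps(t)\le e^{1/2}g_\eps(t')$ whenever $|t-t'|\le\eps$.

\begin{lemma}\label{lem:local}
Assume {\rm(H1)}. Let $R>0$, $g:=1+\ell_{R+1}+(3+2R^2)\ell$ and $\eps\le\eps(g)$. If $\q$ minimizes $\Gamma_\eps$ and $|\q|+|\dot\q|\le R$ on $[0,b]\subset I$, then
\[
\int_0^b\frac{|\ddot\q|^2}{g_\eps}\,dt\le C(1+b),
\]
where $C$ depends only on $R$ and on the structure.
\end{lemma}

\begin{proof}
For $x\in B_R$ and every $y\in\R^n$ we have
\begin{equation}
F(t,y)-F(t,x)\ge-g(t)\bigl(|y-x|+|y-x|^2\bigr).\label{onesided}
\end{equation}
If $|y-x|\le1$ this follows from (H1). Otherwise, by (H0), the left-hand side is at least $-\ell\,(1+2R^2+2|y-x|^2)-\ell_{R+1}\ge-g|y-x|^2$.

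{\it Restart.} Fix $\tau\in[0,b)$. For $t\ge\tau$ let $\p(t)=\q(\tau)+\dot\q(\tau)\sin(t-\tau)$ and $\phi=\q-\p$. Then $|\p|,|\dot\p|,|\ddot\p|\le R$ and $\phi(\tau)=\dot\phi(\tau)=0$. The curve equal to $\q$ before $\tau$ and to $\p$ after $\tau$ belongs to $\dom(\Gamma_\eps)$, so
\[
\int_\tau^Tw_\tau\weight\bigl(K_\eps(\p+\phi)-K_\eps(\p)+F(t,\p+\phi)-F(t,\p)\bigr)dt\le0 .
\]
We have $K_\eps(\p+\phi)-K_\eps(\p)\ge K_\eps(\phi)-C(\eps^2|\ddot\phi|+\eps|\dot\phi|)$. Together with \eqref{onesided} and~\eqref{coercive} this gives
\[
c_0\eps^2\|\ddot\phi\|_\tau^2\le C\int_\tau^Tw_\tau\bigl(\eps^2|\ddot\phi|+\eps|\dot\phi|+g|\phi|\bigr)dt .
\]
By~\eqref{poincare} and $\int_\tau^Tw_\tau\le\eps$, the first two terms contribute at most $C\eps^{5/2}\|\ddot\phi\|_\tau$. For the third,
\[
\int_\tau^Tw_\tau g|\phi|\,dt\le\sup_{t\ge\tau}\bigl(w_\tau^{1/2}|\phi|\bigr)\int_\tau^Tw_\tau^{1/2}g\,dt\le\sqrt8\,\eps^{3/2}\|\ddot\phi\|_\tau\cdot4\eps g_\eps(\tau).
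\]
Since $g_\eps\ge1$, we get $\|\ddot\phi\|_\tau\le C\eps^{1/2}g_\eps(\tau)$, and hence $\|\ddot\q\|_\tau^2\le C\eps g_\eps(\tau)^2$.

{\it Summation.} On $[\tau,\tau+\eps]$ we have $w_\tau\ge1/e$, and $g_\eps$ is comparable with $g_\eps(\tau)$. Therefore
\[
\int_\tau^{\min\{\tau+\eps,T\}}\frac{|\ddot\q|^2}{g_\eps}\,dt\le C\eps g_\eps(\tau)\le C\int_\tau^{\tau+\eps}g_\eps\,dt .
\]
Sum over $\tau=0,\eps,2\eps,\dots$ in $[0,b)$ and use $\int_0^{b+1}g_\eps\le(b+2)[g]$.
\end{proof}

To describe the limit we use Clarke's directional derivative and generalized gradient,
\begin{align*}
F^\circ(t,x;v)&:=\limsup_{y\to x,\ h\downarrow0}\frac{F(t,y+hv)-F(t,y)}h,\\
\partial F(t,x)&:=\{\xi\mid\xi\cdot v\le F^\circ(t,x;v)\hbox{ for all }v\in\R^n\}.
\end{align*}
We recall from~\cite[Sects.~2.1--2.3]{clarke} that $F^\circ$ is upper semicontinuous in $x$, and positively homogeneous and continuous in $v$. If $F(t,\cdot)$ is $C^1$, then $F^\circ=\nabla F\cdot v$ and $\partial F=\{\nabla F\}$. For a convex function plus a $C^1$ function, $\partial F$ is the convex subdifferential of the first plus the gradient of the second. Along continuous curves $F^\circ$ is measurable in $t$, since $y-x$ and $h$ may be taken rational.

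The limit problem is
\begin{equation}
\mu\ddot\q+\eta\dot\q+\partial F(t,\q)\ni0\quad\hbox{a.e.},\qquad\q(0)=\q^0,\quad\dot\q(0)=\q^1,\label{cauchy}
\end{equation}
with $\q\in W^{2,1}_{\rm loc}$. A curve \emph{blows up} if it is defined on $[0,T^*)$ for some $T^*\in I$ and $|\q|+|\dot\q|$ is unbounded. It is \emph{maximal} if it either blows up or is defined on all of $I$.

The bilinear form associated with the kinetic term is
\[
\cK_\eps(\phi,\psi):=\int_0^Te^{-t/\eps}\weight\bigl(\eps^2(\mu\ddot\phi+\gamma\dot\phi)\cdot\ddot\psi+\eps(\nu\dot\phi+\eps\gamma\ddot\phi)\cdot\dot\psi\bigr)dt ,
\]
and it is symmetric. Assume (H1), let $\q$ be a minimizer, and let $\psi\in H^2$ have compact support in $I$ and satisfy $\psi(0)=\dot\psi(0)=0$. Fatou's lemma applied to the difference quotients, which are dominated by (H1), gives
\begin{equation}
\cK_\eps(\q,\psi)+\int_0^Te^{-t/\eps}\weight\,F^\circ(t,\q;\psi)\,dt\ge0 .\label{firstvar}
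\end{equation}

\begin{lemma}\label{lem:compact}
Let $\eps_k\to0$, and let $\q_k$ minimize $\Gamma_{\eps_k}$ for a potential $F_k$. Suppose that the $F_k$ satisfy {\rm(H1)} with the same structure and that the initial data are bounded. Then there are a subsequence and a maximal curve $\q\in W^{2,1}_{\rm loc}(J;\R^n)$, defined on an interval $J$, such that on every $[0,b]\subset J$
\begin{equation}
\q_k\to\q\quad\hbox{in }C^1,\qquad\ddot\q_k\rightharpoonup\ddot\q\quad\hbox{weakly in }L^1 .\label{conv}
\end{equation}
Moreover, for all $v\in\R^n$ and all smooth $\chi\ge0$ with compact support in the interior of $J$,
\begin{equation}
\int_J\weight\chi\,(\mu\ddot\q+\eta\dot\q)\cdot v\,dt+\liminf_{k\to\infty}\int_J\weight\chi\,F_k^\circ(t,\q_k;v)\,dt\ge0 .\label{limitineq}
\end{equation}
\end{lemma}

\begin{proof}
{\it Compactness.} Put $N_k=|\q_k|+|\dot\q_k|$. For each integer $R>\sup_kN_k(0)$, let $b_{k,R}$ be the largest $b\le\min\{T,R\}$ such that $N_k\le R$ on $[0,b]$. By a diagonal argument we may assume that $b_{k,R}\to b_R$ for every $R$. For large $k$, Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give
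\[
\int_E|\ddot\q_k|\,dt\le C_R\Bigl(\int_Eg_{\eps_k}dt\Bigr)^{1/2}\qquad\hbox{for measurable }E\subset[0,b_{k,R}].
\]
Since $g_{\eps_k}$ converges in $L^1(0,R)$, the functions $\ddot\q_k$ are equi-integrable on the intervals $[0,b_{k,R}]$. In particular the $N_k$ have a common modulus of continuity on these intervals.

Let $J$ be the set of $b\in I$ for which there is an $R$ with $b\le b_{k,R}$ for all large $k$. The theorems of Dunford--Pettis and Arzel\`a--Ascoli, with a further diagonal argument, produce a curve $\q$ on $J$ satisfying~\eqref{conv}.

{\it Maximality.} Suppose that $J\ne I$. Let $T^*=\sup J$ and take any $R>T^*$ as above. Since $[0,b_{R+1})\subset J$, we have $b_{R+1}\le T^*$, so $b_{k,R}\le b_{k,R+1}<R$ for large $k$. Since $T\notin J$, we also have $b_{k,R+1}<T$ for infinitely many $k$. We can arrange that this holds for all large $k$, by requiring in the first diagonal argument that, for each $R$, the equality $b_{k,R}=T$ be eventually true or eventually false.

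Thus $N_k(b_{k,R})=R$ and $N_k(b_{k,R+1})=R+1$ for large $k$, and the common modulus of continuity forces $b_R<b_{R+1}$. Hence~\eqref{conv} holds on an interval reaching beyond $b_R$, and $|\q(b_R)|+|\dot\q(b_R)|=R$. As $R$ is arbitrary, $J=[0,T^*)$ and $\q$ blows up.

{\it Passage to the limit.} Insert $\psi=e^{t/\eps}\chi v$ in~\eqref{firstvar}, with $\eps=\eps_k$. The second term becomes $\int\weight\chi F_k^\circ(t,\q_k;v)\,dt$. The first becomes
\[
\int_J\weight\Bigl((\chi+2\eps\dot\chi+\eps^2\ddot\chi)(\mu\ddot\q_k+\gamma\dot\q_k)+(\chi+\eps\dot\chi)(\nu\dot\q_k+\eps\gamma\ddot\q_k)\Bigr)\cdot v\,dt ,
\]
which by~\eqref{conv} tends to the first integral in~\eqref{limitineq}.
\end{proof}

We can now prove existence together with the causal limit.

\begin{theorem}\label{thm:limit}
Let $T\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Under {\rm(H0)}, $\Gamma_\eps$ has a minimizer for all initial data and all $\eps\le\eps(2\ell)$.
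\item[(ii)] Under {\rm(H1)}, let $\eps_k\to0$ and let $\q_k$ minimize $\Gamma_{\eps_k}$. Then a subsequence converges in the sense of~\eqref{conv} to a maximal solution of~\eqref{cauchy}. The same holds if the initial data of $\q_k$ only converge to $(\q^0,\q^1)$ and the potential is $F(t,x)-f_k(t)\cdot x$, with $f_k\to0$ weakly$^*$ in $L^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Existence.} As in~\cite{BG} we use the direct method. Write $\q=\p+\phi$ with $\p(t)=\q^0+\q^1\sin t$. Then $\phi$ ranges over the Hilbert space of curves with zero initial data, normed by $\|\ddot\phi\|_0$. Up to a continuous affine function of $\phi$, the action $\Gamma_\eps(\q)$ equals
\[
\int_0^Tw_0\weight\bigl(K_\eps(\phi)-2\ell|\phi|^2\bigr)dt+\int_0^Tw_0\weight\bigl(F(t,\p+\phi)+\ell\,(1+2|\p|^2+2|\phi|^2)\bigr)dt .
\]
By \eqref{poincare} and~\eqref{coercive}, the first term is a continuous coercive quadratic form. The second is finite at $\phi=0$ and has a nonnegative integrand. It is weakly lower semicontinuous along sequences by Fatou's lemma, because weak convergence implies pointwise convergence. So a minimizer exists.

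{\it Causal limit.} The potentials $F_k=F-f_k\cdot x$ satisfy (H1) with a common structure, and $F_k^\circ=F^\circ-f_k\cdot v$. Let $\q$ be given by Lemma~\ref{lem:compact}. By upper semicontinuity and Fatou's lemma, \eqref{limitineq} implies
\[
\int_J\weight\chi\bigl((\mu\ddot\q+\eta\dot\q)\cdot v+F^\circ(t,\q;v)\bigr)dt\ge0 .
\]
Let $\chi$ vary, and let $v$ run through a countable dense set. We find that for a.e.\ $t$ the inequality $-(\mu\ddot\q+\eta\dot\q)\cdot v\le F^\circ(t,\q;v)$ holds for all $v$. This is~\eqref{cauchy}.
\end{proof}

The limit problem does not depend on $\weight$, however rough the weight is. If \eqref{cauchy} has only one maximal solution, as it does under (H3), the whole family of minimizers converges. The choices $F=V(x)$ and $F=-f(t)\cdot x$ give back the convergence of trajectories in~\cite{LS} and in~\cite{MP1} described in Section~\ref{sec:2}. The quadratic lower bound in (H0) cannot be relaxed to a higher power, since $\inf\Gamma_\eps=-\infty$ for $F=-|x|^p$ with $p>2$.

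\section{Uniqueness and stability}
\label{sec:4}
From now on $T<\infty$, except in the last example. We write
\[
\cH:=\{\psi\in H^2((0,T);\R^n)\mid\psi(0)=\dot\psi(0)=0\},\qquad
\langle h,\psi\rangle:=\int_0^Te^{-t/\eps}\weight\,h\cdot\psi\,dt .
\]
The probability densities $\rho_1(r)=\eps^{-1}e^{-r/\eps}$ and $\rho_2(r)=\eps^{-2}re^{-r/\eps}$ on $(0,\infty)$ have means $\eps$ and $2\eps$. Define
\begin{align*}
P_jh(t)&:=\frac1{\weight(t)}\int_t^T\rho_j(s-t)\weight(s)h(s)\,ds,\\
\mathcal A\phi&:=\mu\ddot\phi+\gamma\dot\phi+P_1(\nu\dot\phi+\eps\gamma\ddot\phi).
\end{align*}
Let $\phi\in H^2$, $h\in L^1$ and $\psi\in\cH$. Expressing $\psi$ and $\dot\psi$ as integrals of $\ddot\psi$ and using Fubini's theorem, we obtain
\begin{equation}
\cK_\eps(\phi,\psi)+\langle h,\psi\rangle=\eps^2\langle\mathcal A\phi+P_2h,\ddot\psi\rangle .\label{identity}
\end{equation}
Under (H3), inequality~\eqref{firstvar} applied to $\pm\psi$ therefore shows that every minimizer solves
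\begin{equation}
\mathcal A\q+P_2\bigl(\nabla F(\cdot,\q)\bigr)=0 .\label{EL}
\end{equation}
Since $\int_r^\infty\rho_j\le2e^{-r/(2\eps)}$, Fubini's theorem also gives
\begin{equation}
\int_0^t|P_jh|\le\frac{2C_2}{C_1}\Bigl(\int_0^t|h|+\int_t^Te^{-(s-t)/(2\eps)}|h(s)|\,ds\Bigr).\label{Pbound}
\end{equation}

We first study the linearization of~\eqref{EL}. The exact exponent in the second estimate below comes from the symmetry of the problem.

\begin{lemma}\label{lem:linear}
Let $\Lambda\in\cG$. There are $\eps_1>0$ and $C$, depending only on $\Lambda$ and on the structure, with the following property. Let $\eps\le\eps_1$, let $M(t)$ be a measurable field of symmetric matrices with $|M|\le\Lambda$, and set $\cL\phi:=\mathcal A\phi+P_2(M\phi)$. Then every $\phi\in H^2$ satisfies
\begin{equation}
\|\phi\|_{C^1}\le C\bigl(d+\|\cL\phi\|_{L^1}\bigr),\qquad d:=|\phi(0)|+|\dot\phi(0)| .\label{lin1}
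\end{equation}
If $\cL\phi=P_2r$ with $r\in L^1$, then for all $t\in[0,T]$
\begin{equation}
|\phi(t)|\le C\Bigl(d+\int_0^t|r|+\int_t^Te^{-(s-t)/\eps}|r(s)|\,ds\Bigr).\label{lin2}
\end{equation}
\end{lemma}

\begin{proof}
{\it Forward estimate.} Let $y(t)=d+\int_0^t|\ddot\phi|$, so that $|\phi|,|\dot\phi|\le(1+T)y$. Solve the definition of $\cL\phi$ for $\mu\ddot\phi$, integrate the modulus over $(0,t)$ and use~\eqref{Pbound}. This gives
\[
y(t)\le C\bigl(d+\|\cL\phi\|_{L^1}\bigr)+C\int_0^t(1+\Lambda)y\,ds+C\omega_\eps\,y(T),
\]
where
\[
\omega_\eps:=\eps+\sup_{t\in[0,T]}\int_t^Te^{-(s-t)/(2\eps)}(1+\Lambda(s))\,ds .
\]
By Gronwall's lemma, $y(T)\le C(d+\|\cL\phi\|_{L^1}+\omega_\eps y(T))$. Since $\Lambda$ is integrable on $(0,T)$, we have $\omega_\eps\to0$. The last term is thus absorbed for small $\eps$, and \eqref{lin1} follows.

{\it Reciprocity.} The form $\mathcal B(\phi,\psi)=\cK_\eps(\phi,\psi)+\langle M\phi,\psi\rangle$ is symmetric and continuous on $\cH$. By~\eqref{coercive} it is coercive for $\eps\le\eps(\Lambda)$. So for each $h\in L^1$ there is a unique $Sh\in\cH$ with $\mathcal B(Sh,\psi)=\langle h,\psi\rangle$ for all $\psi\in\cH$. By~\eqref{identity} we have $\cL Sh=P_2h$. Hence \eqref{lin1} and~\eqref{Pbound} give
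\begin{equation}
\|Sh\|_\infty\le C\|h\|_{L^1}.\label{S1}
\end{equation}
For any $h'\in L^1$, symmetry and~\eqref{S1} yield
\[
|\langle h',Sh\rangle|=|\langle h,Sh'\rangle|\le C\|h'\|_{L^1}\int_0^Te^{-s/\eps}|h(s)|\,ds .
\]
Since $h'$ is arbitrary and $Sh$ is continuous,
\begin{equation}
e^{-t/\eps}|Sh(t)|\le C\int_0^Te^{-s/\eps}|h(s)|\,ds\qquad\hbox{for all }t\in[0,T].\label{S2}
\end{equation}
Now fix $t$ and write $\phi=\phi_0+S(r\mathbf 1_{[0,t]})+S(r\mathbf 1_{(t,T]})$. Then $\cL\phi_0=0$, and $\phi_0$ has the initial data of $\phi$. Estimating the three terms by \eqref{lin1}, \eqref{S1} and~\eqref{S2} respectively gives~\eqref{lin2}.
\end{proof}

Fix the structure. We say that a datum $(F,\q^0,\q^1)$ has \emph{size $R$} if $F$ satisfies (H3) and the solution $\x$ of~\eqref{cauchy} exists on $[0,T]$ with $|\x|+|\dot\x|\le R$. The following is our main result.

\begin{theorem}\label{thm:main}
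Let $T<\infty$.
\begin{enumerate}
\item[(i)] If {\rm(H2)} holds and no solution of~\eqref{cauchy} blows up, then $\Gamma_\eps$ has exactly one minimizer for all sufficiently small $\eps$.
\item[(ii)] For every $R$ there are $\eps_0>0$ and $C$, depending only on $R$ and on the structure, such that the following holds for $\eps\le\eps_0$. Every datum of size $R$ has exactly one minimizer $\q_\eps$. Given a second datum $(\tilde F,\tilde\q^0,\tilde\q^1)$ of size $R$, with minimizer $\tilde\q_\eps$, put
\[
d=|\q^0-\tilde\q^0|+|\q^1-\tilde\q^1|,\qquad\delta(s)=\max_{B_{R+1}}|\nabla F(s,\cdot)-\nabla\tilde F(s,\cdot)| .
\]
Then $\|\q_\eps-\tilde\q_\eps\|_{C^1}\le C(d+\|\delta\|_{L^1})$, and for every $t\in[0,T]$
\begin{equation}
|\q_\eps(t)-\tilde\q_\eps(t)|\le C\Bigl(d+\int_0^t\delta(s)\,ds+\int_t^Te^{-(s-t)/\eps}\delta(s)\,ds\Bigr).\label{causal}
\end{equation}
\item[(iii)] As $\eps\to0$, $\q_\eps\to\x$ in $C^1([0,T])$, uniformly over the data of size $R$. If $\weight$ has bounded variation and $\ddot\x$ is bounded, then for $\eps\le\eps_0$
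\begin{equation}
\|\q_\eps-\x\|_{C^1}\le C\bigl(R+\|\ddot\x\|_\infty\bigr)\,\eps .\label{rate}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Minimizers exist by Theorem~\ref{thm:limit}. We show that they all stay in a ball, and that the action is strictly convex among curves in that ball.

{\it Uniqueness in a ball.} Assume (H2) and $\eps\le\eps(\ell_{R'})$. Let $\q$ and $\tilde\q$ be two minimizers of the same problem with values in $B_{R'}$, and let $\phi=(\q-\tilde\q)/2\in\cH$. Then
\[
0\ge\frac{\Gamma_\eps(\q)+\Gamma_\eps(\tilde\q)}2-\Gamma_\eps\Bigl(\frac{\q+\tilde\q}2\Bigr)\ge\int_0^Tw_0\weight\Bigl(K_\eps(\phi)-\frac{\ell_{R'}}2|\phi|^2\Bigr)dt ,
\]
so $\phi=0$ by~\eqref{coercive}.

{\it Confinement.} In case (i) there is an $R'$ such that, for small $\eps$, all minimizers take values in $B_{R'}$. Otherwise there would be $\eps_k\to0$ and minimizers with $\|\q_k\|_\infty\to\infty$. But by Theorem~\ref{thm:limit} a subsequence converges to a maximal solution. This solution does not blow up, so the convergence is uniform on $[0,T]$, a contradiction. This proves (i).

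Next take any $\eps_k\to0$ and any data of size $R$, with potentials $F_k$, solutions $\x_k$ and minimizers $\q_k$. Since $|\ddot\x_k|\le C(1+\ell_{R+1})$, along a subsequence $\x_k$ converges on $[0,T]$ to a curve $\x_\infty$ in the sense of~\eqref{conv}. Lemma~\ref{lem:compact} gives a further subsequence and a limit $\q$ of $\q_k$ on an interval $J$. The curves $\q$ and $\x_\infty$ have the same initial data. On any $[0,b]\subset J$ all these curves lie in some $B_{R'}$, and
\[
F_k^\circ(t,\q_k;v)=\nabla F_k(t,\q_k)\cdot v\le-(\mu\ddot\x_k+\eta\dot\x_k)\cdot v+\ell_{R'}|\q_k-\x_k||v| .
\]
Inserting this in~\eqref{limitineq}, we see that $z=\q-\x_\infty$ satisfies $|\mu\ddot z+\eta\dot z|\le\ell_{R'}|z|$ a.e.\ on $[0,b]$. By Gronwall's lemma $z=0$. Hence $\q$ does not blow up, $J=[0,T]$, and $\|\q_k-\x_k\|_{C^1}\to0$ along the subsequence.

Since the sequence was arbitrary, the first assertion of (iii) follows, for every choice of minimizers. In particular, for $\eps\le\eps_0$ all minimizers of all data of size $R$ take values in $B_{R+1}$. After decreasing $\eps_0$, they are unique by the first step.

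{\it Stability and causality.} Let $\phi=\q_\eps-\tilde\q_\eps$ and $\zeta=\nabla F(t,\q_\eps)-\nabla F(t,\tilde\q_\eps)$. Put $M=0$ where $\phi=0$, and elsewhere
\[
M=\frac{\zeta\otimes\phi+\phi\otimes\zeta-(\zeta\cdot\phi)\,{\rm Id}}{|\phi|^2}.
\]
Then $M$ is symmetric, $M\phi=\zeta$ and $|M|\le3\ell_{R+1}$. Subtracting the two equations~\eqref{EL} gives $\cL\phi=P_2r$, with $r=\nabla\tilde F(t,\tilde\q_\eps)-\nabla F(t,\tilde\q_\eps)$ and $|r|\le\delta$. Lemma~\ref{lem:linear} and~\eqref{Pbound} now prove (ii).

{\it Rate.} Let $\weight$ have bounded variation. We claim that for every bounded $z$
\begin{equation}
\Bigl|\int_0^t(P_jz-z)\Bigr|\le C\eps\|z\|_\infty\qquad(0\le t\le T).\label{consistency}
\end{equation}
We have $\int_0^{T-r}|\weight(s+r)-\weight(s)|\,ds\le r\,{\rm Var}(\weight)$. So replacing $\weight$ by $1$ in the definition of $P_j$ changes the integral by at most $C\eps\|z\|_\infty$. For $\weight=1$, with $z$ extended by zero beyond $T$, the integral equals
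\[
\int_0^\infty\rho_j(r)\Bigl(\int_t^{t+r}z-\int_0^rz\Bigr)dr ,
\]
whose modulus is at most $4\eps\|z\|_\infty$. This proves~\eqref{consistency}.

Now let $\phi=\q_\eps-\x\in\cH$, and define $M$ as before with $\x$ in place of $\tilde\q_\eps$. Put $D=R+\|\ddot\x\|_\infty$ and $\xi=\nabla F(\cdot,\x)=-\mu\ddot\x-\eta\dot\x$. By~\eqref{EL} we have $\cL\phi=-h$, where
\[
h=\mathcal A\x+P_2\xi=\nu(P_1\dot\x-\dot\x)+\eps\gamma P_1\ddot\x+(P_2\xi-\xi).
\]
Clearly $\|h\|_\infty\le CD$, and $|\int_0^th|\le CD\eps$ by~\eqref{consistency}. Thus the function $\sigma\in\cH$ defined by $\mu\ddot\sigma=h$ satisfies $\|\sigma\|_{C^1}+\eps\|\ddot\sigma\|_\infty\le CD\eps$. By~\eqref{Pbound}, the function
\[
\cL(\phi+\sigma)=\gamma\dot\sigma+P_1(\nu\dot\sigma+\eps\gamma\ddot\sigma)+P_2(M\sigma)
\]
has $L^1$ norm at most $CD\eps$. Applying~\eqref{lin1} to $\phi+\sigma$ gives~\eqref{rate}.
\end{proof}

For the learning potential~\eqref{learningF}, with $\nabla_xU$ locally Lipschitz and inputs in a fixed bounded set, we have $\delta\le C|u-\tilde u|$ and $\ddot\x$ is bounded. Estimate~\eqref{causal} then says that inputs arriving after time $t+\Delta$ move $\q_\eps(t)$ by at most $C\eps e^{-\Delta/\eps}$. For smooth data, an error of order $\eps$ is what singular perturbation theory predicts for a suitable solution of the Euler--Lagrange equation. Estimate~\eqref{rate} concerns the global minimizer, and its constant does not depend on how fast the input oscillates.

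\medskip\noindent
{\bf A criterion for uniqueness. } We now show that the semiconvexity in (H2) is necessary. Let $V$ be continuous and bounded from below, and consider
\begin{equation}
F(t,x)=V(x)-u(t)\cdot x,\qquad u\in C([0,T];\R^n).\label{tilt}
\end{equation}
Suppose that $\cK_\eps$ is coercive on $\cH$. This is true for small $\eps$ by~\eqref{coercive}. It is also true for the action~\eqref{BGaction} under the assumptions of~\cite{BG}, where the term $\kappa|x|^2/2$ is now part of $V$. Minimizers then exist by the direct method, and
\[
\lambda:=\min\{\cK_\eps(\phi,\phi)\mid\phi\in\cH,\ \langle\phi,\phi\rangle=1\}
\]
is positive. Both forms act componentwise, so there is a scalar function $\varphi$ such that the minimum is attained at $\varphi v$ for every unit vector $v$.

The idea that uniqueness under all linear perturbations forces a minimax equality is due to Ricceri~\cite{ricceri1}, who used it in~\cite{ricceri2} to find integral functionals with two global minima. In the present setting it gives the exact threshold, and a bound on the input that does not depend on $\eps$.

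\begin{theorem}\label{thm:iff}
Let $T<\infty$ and let $F$ be as in~\eqref{tilt}.
\begin{enumerate}
\item[(i)] Fix $\eps$ such that $\cK_\eps$ is coercive on $\cH$. The minimizer is unique for all $\q^0$, $\q^1$ and $u$ if and only if $V+\frac\lambda2|\cdot|^2$ is strictly convex.
\item[(ii)] Let $V$ be locally Lipschitz. Then $V$ is semiconvex on every ball if and only if, for every $R$, there is an $\eps_0>0$ such that the minimizer is unique whenever $\eps\le\eps_0$ and $|\q^0|,|\q^1|,\|u\|_\infty\le R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $G=V+\frac\lambda2|\cdot|^2$.

{\it Sufficiency.} For (i), write
\[
\Gamma_\eps(\q)=\frac12\bigl(\cK_\eps(\q,\q)-\lambda\langle\q,\q\rangle\bigr)+\int_0^Tw_0\weight\,G(\q)\,dt-\langle u,\q\rangle .
\]
On $\dom(\Gamma_\eps)$ the first term is convex and the second is strictly convex, so the minimizer is unique.

For (ii), let $V$ be semiconvex on balls, and let $\q$ solve~\eqref{cauchy} with some $u\in L^\infty$. Each $\xi\in\partial V(x)$ satisfies $V(y)\ge V(x)+\xi\cdot(y-x)-C|y-x|^2$ for $y$ near $x$. Hence, wherever $V(\q(t))$ is differentiable, its derivative is $\xi\cdot\dot\q(t)$ for every $\xi\in\partial V(\q(t))$. It follows that
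\[
\frac d{dt}\Bigl(\frac\mu2|\dot\q|^2+V(\q)\Bigr)=u\cdot\dot\q-\eta|\dot\q|^2\quad\hbox{a.e.},
\]
and Gronwall's lemma excludes blow-up. Now take $\eps_k\to0$ and data bounded by $R$. Along a subsequence the initial data converge and the inputs converge weakly$^*$. By Theorem~\ref{thm:limit}, any corresponding minimizers have a subsequence that converges uniformly on $[0,T]$. So for small $\eps$ all minimizers lie in one ball, and the first step in the proof of Theorem~\ref{thm:main} gives uniqueness.

{\it A consequence of uniqueness.} Fix $\eps$, and let $x_0$ and $L>0$ satisfy
\begin{equation}
V(y)\ge V(x_0)-L|y-x_0|\qquad\hbox{for all }y\in\R^n.\label{cone}
\end{equation}
Suppose that the minimizer is unique for $\q^0=x_0$, $\q^1=0$ and every continuous $u$ with $|u|\le L$. For $\phi\in\cH$ put
\[
E(\phi)=\frac12\cK_\eps(\phi,\phi)+\int_0^Tw_0\weight\bigl(V(x_0+\phi)-V(x_0)\bigr)dt .
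\]
Up to a constant, $\Gamma_\eps(x_0+\phi)=E(\phi)-\langle u,\phi\rangle$. We claim that
\begin{equation}
E(\phi)+E(-\phi)\ge0\qquad\hbox{for all }\phi\in\cH.\label{symm}
\end{equation}

Let $m(u)=\min_{\cH}(E-\langle u,\cdot\rangle)$, so that $m(u)\le0$. By coercivity and~\eqref{cone}, the minimizers for $|u|\le L$ form a bounded subset of $\cH$, and hence of $C^1$. Let $\mathcal U_j$ be the set of $j$-Lipschitz inputs with $|u|\le L$, which is convex and compact in $C([0,T];\R^n)$. Being an infimum of continuous affine functions, $m$ attains its maximum on $\mathcal U_j$ at some $u_j$. Let $\phi_j$ be the corresponding minimizer.

Given $u\in\mathcal U_j$ and $s\in(0,1)$, let $\phi^s$ be the minimizer for the input $u_j+s(u-u_j)$. Then
\[
m(u_j)\ge E(\phi^s)-\langle u_j,\phi^s\rangle-s\langle u-u_j,\phi^s\rangle\ge m(u_j)-s\langle u-u_j,\phi^s\rangle .
\]
Thus $\langle u-u_j,\phi^s\rangle\ge0$, and $E(\phi^s)-\langle u_j,\phi^s\rangle\to m(u_j)$ as $s\to0$. By weak lower semicontinuity and uniqueness, $\phi^s\rightharpoonup\phi_j$. Therefore $\langle u_j,\phi_j\rangle\le\langle u,\phi_j\rangle$ for all $u\in\mathcal U_j$.

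Fix $\vartheta>0$. The input $u=-L\phi_j/\max\{|\phi_j|,\vartheta\}$ has Lipschitz constant at most $L\|\dot\phi_j\|_\infty/\vartheta$, so it belongs to $\mathcal U_j$ for large $j$. It satisfies $u\cdot\phi_j\le-L(|\phi_j|-\vartheta)$. Using~\eqref{cone} we get
\[
m(u_j)\ge E(\phi_j)+L\int_0^Tw_0\weight\,(|\phi_j|-\vartheta)\,dt\ge-LC_2T\vartheta .
\]
Since $E(\phi)+E(-\phi)\ge2m(u_j)$, letting $\vartheta\to0$ proves~\eqref{symm}.

{\it Convexity.} Suppose that \eqref{symm} holds for every $x_0$ in an open convex set $\Omega$. Averaging in $x_0$, we see that it also holds for a mollification $V_\theta$ of $V$ of radius $\theta$, at the points whose distance from the complement of $\Omega$ exceeds $\theta$. Take $\phi=s\varphi v$ with $|v|=1$, divide by $s^2$ and let $s\to0$. This gives $\lambda+v\cdot\nabla^2V_\theta(x_0)v\ge0$. Letting $\theta\to0$, we conclude that $G$ is convex on $\Omega$.

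{\it Necessity.} In (ii), $V$ is locally Lipschitz and bounded from below. So for each $r$ there is one $L$ for which \eqref{cone} holds at all $x_0\in B_r$. Take $R=\max\{r,L\}$ and a small $\eps$. The last two steps show that $G$ is convex on $B_r$, which is the required semiconvexity.

In (i), for any $a\in\R^n$ a minimum point $x_0$ of $V+L|\cdot-a|$ satisfies~\eqref{cone} and $|x_0-a|\le(V(a)-\inf V)/L$. Hence \eqref{symm} holds for a dense set of points $x_0$, and by continuity for all. So $G$ is convex. Suppose that $G$ is affine on a segment $[x_0-v,x_0+v]$ with $v\ne0$. Choose $\xi\in\partial G(x_0)$ and $u\equiv\xi-\lambda x_0$. Then $E(\phi)-\langle u,\phi\rangle$ equals
\[
\frac12\bigl(\cK_\eps(\phi,\phi)-\lambda\langle\phi,\phi\rangle\bigr)+\int_0^Tw_0\weight\bigl(G(x_0+\phi)-G(x_0)-\xi\cdot\phi\bigr)dt .
\]
This is nonnegative, and it vanishes at $\phi=s\varphi v$ for all small $s$. That contradicts uniqueness, so $G$ is strictly convex.
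\end{proof}

For instance, the loss $V(x)=(1-\max\{x,0\})^2$ of a single ReLU unit is not semiconvex near $0$. Its minimizers have a causal limit by Theorem~\ref{thm:limit}, but no discount makes them unique for all data.

\medskip\noindent
{\bf Optimality. } In the following examples $\mu=1$, $\nu=\gamma=0$ and $\weight\equiv1$.

{\it The two rates.} Let $n=1$, $F=-u(t)x$ and $\q^0=\q^1=0$, so that \eqref{EL} reads $\ddot\q_\eps=P_2u$. For $u(t)=t$ we have $P_2u=t+2\eps$ on $[0,T/2]$, up to an exponentially small error. There $\q_\eps-\x=\eps t^2+o(\eps)$, so the order in~\eqref{rate} is exact. If instead $u\ge0$ vanishes on $[0,t]$ and $t\ge\eps$, then
\[
\q_\eps(t)=\int_0^t(t-\tau)P_2u(\tau)\,d\tau\ge\Bigl(1-\frac2e\Bigr)\int_t^T(s-t)\,e^{-(s-t)/\eps}u(s)\,ds .
\]
The zero input has the zero minimizer. So for fixed $s-t>0$, the kernel in~\eqref{causal} is exact up to a constant.

{\it Blow-up occurs.} Let $n=2$, $T=2$ and $F(t,x)=\frac14(x\cdot u(t)x)^2$, where the input is a symmetric matrix. For $t<1$ put
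\[
r=\frac3{(1-t)^2},\quad\theta=\int_0^tr,\quad a=\sqrt{1-\tfrac23(1-t)^2},\quad b=-\frac{2(1-t)}a .
\]
With $e_1=(\cos\theta,\sin\theta)$ and $e_2=(-\sin\theta,\cos\theta)$, let $u=a\,{\rm Id}+b(e_1\otimes e_2+e_2\otimes e_1)$. Setting $u={\rm Id}$ on $[1,2]$ gives a continuous input. The curve $\x=re_1$ satisfies
\[
\ddot\x=(\ddot r-r^3)e_1+3r\dot r\,e_2=-r^3a(ae_1+be_2)=-\nabla F(t,\x),
\]
and it blows up at $t=1$. (A scalar example of blow-up caused by a continuous coefficient is due to Coffman and Ullrich~\cite{CU}.) Take the initial data of $\x$. By Theorem~\ref{thm:limit} there are $\eps_k\to0$ and minimizers $\q_k$ with $\max|\q_k|^2>k$. Thus no bound on $[0,T]$ uniform in $\eps$ can replace Lemma~\ref{lem:local}.

{\it Blow-up can destroy uniqueness.} In the previous example add a coordinate $z$ with zero initial data, and add $1+\cos(\Theta(|x|^2)z)$ to the potential. The smooth, positive, increasing function $\Theta$ is chosen as follows. Take nonzero $\psi_k\in C_c^\infty(0,2)$ supported where $|\q_k|^2>k$, and make $\Theta(k)$ so large that
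\[
\int_0^2e^{-t/\eps_k}\bigl(\eps_k^2\ddot\psi_k^2-\Theta(k)^2\psi_k^2\bigr)dt<0 .
\]
The new potential satisfies (H3). If $\Gamma_{\eps_k}$ had a unique minimizer, it would have $z\equiv0$ by symmetry, and then $(\q_k,0)$ would be a minimizer. But $(\q_k,s\psi_k)$ has smaller action for small $s\ne0$.

{\it The horizon must be finite.} Let $T=\infty$ and $F=(1-x_1x_2x_3)^2$, the loss of a linear network with three layers. For $\q^0=0$ and $\q^1=(1,0,0)$ the solution of~\eqref{cauchy} is $(t,0,0)$, which does not blow up. A unique minimizer would be invariant under $(x_2,x_3)\mapsto(-x_2,-x_3)$, and would therefore equal $(t,0,0)$. For $\psi\in C_c^\infty(0,\infty)$, passing to $(t,s\psi,s\psi)$ changes the action by
\[
s^2\int_0^\infty e^{-t/\eps}\bigl(\eps^2\ddot\psi^2-2t\psi^2\bigr)dt+O(s^4).
\]
The integral is negative when $\psi$ is a fixed bump translated far enough to the right. So there are at least two minimizers for every $\eps\le1$.

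\section{Conclusions}
\label{sec:5}
The existence theorem of~\cite{BG} extends to full well-posedness once the future is discounted. For a loss with locally Lipschitz gradient and a bounded measurable input, it is enough that the heavy ball trajectory exists on the horizon considered. The discounted action then has a single minimizer for small $\eps$, which is stable and depends on future inputs only through an exponentially small term (Theorem~\ref{thm:main}). The causal limit needs only a locally Lipschitz loss (Theorem~\ref{thm:limit}), whereas uniqueness requires local semiconvexity (Theorem~\ref{thm:iff}). Our constants depend on the mass $\mu$, so the simultaneous limit $\eps,\mu\to0$, which leads to gradient descent, is not covered.

\begin{thebibliography}{99}
\bibitem{BG} Betti, A., Gori, M.: Least action principles and well-posed learning problems. arXiv:1907.02517 (2019)
\bibitem{BG2} Betti, A., Gori, M.: On the role of time in learning. arXiv:1907.06198 (2019)
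\bibitem{BGM} Betti, A., Gori, M., Melacci, S.: Cognitive action laws: the case of visual features. arXiv:1808.09162 (2018)
\bibitem{clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
\bibitem{CU} Coffman, C.V., Ullrich, D.F.: On the continuation of solutions of a certain non-linear differential equation. Monatsh. Math. \textbf{71}, 385--392 (1967)
\bibitem{degiorgi} De Giorgi, E.: Conjectures concerning some evolution problems. Duke Math. J. \textbf{81}, 255--268 (1996)
\bibitem{LS} Liero, M., Stefanelli, U.: A new minimum principle for Lagrangian mechanics. J. Nonlinear Sci. \textbf{23}, 179--204 (2013)
\bibitem{MP1} Mainini, E., Percivale, D.: Newton's second law as limit of variational problems. Adv. Contin. Discrete Models \textbf{2023}, 20 (2023)
\bibitem{MP2} Mainini, E., Percivale, D.: On the weighted inertia-energy approach to forced wave equations. arXiv:2305.00731 (2023)
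\bibitem{polyak} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. \textbf{4}(5), 1--17 (1964)
\bibitem{ricceri1} Ricceri, B.: On a minimax theorem: an improvement, a new proof and an overview of its applications. arXiv:1612.08191 (2016)
\bibitem{ricceri2} Ricceri, B.: Miscellaneous applications of certain minimax theorems II. arXiv:1810.08957 (2018)
\bibitem{RSSS} Rossi, R., Savar\'e, G., Segatti, A., Stefanelli, U.: Weighted energy-dissipation principle for gradient flows in metric spaces. J. Math. Pures Appl. \textbf{127}, 1--66 (2019)
\bibitem{ST1} Serra, E., Tilli, P.: Nonlinear wave equations as limits of convex minimization problems: proof of a conjecture by De Giorgi. Ann. of Math. \textbf{175}, 1551--1574 (2012)
\bibitem{ST2} Serra, E., Tilli, P.: A minimization approach to hyperbolic Cauchy problems. J. Eur. Math. Soc. \textbf{18}, 2019--2044 (2016)
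\bibitem{TT} Tentarelli, L., Tilli, P.: De Giorgi's approach to hyperbolic Cauchy problems: the case of nonhomogeneous equations. Comm. Partial Differential Equations \textbf{43}, 677--698 (2018)
\end{thebibliography}

\end{document}
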